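# The cost of missing ancestors in regression on the Schauder basis

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-squares projection onto a tree of Schauder triangle functions has uniform norm at most 3. We ask what happens when model selection disconnects the tree. The norm stays bounded in terms of the number of connected components alone, and the worst-case dependence is exponential. At resolution $2^{-J}$, every nonzero signal has a submodel whose fit reaches the largest possible order $2^{J/2}$, and a random submodel has norm at least a power of its dimension. Adding a bounded number of functions per component brings the bound back arbitrarily close to 3. For designs on dyadic nodes we find the exact worst case.

*Key words:* Schauder basis, Model selection, Lebesgue constant, Sequential design

*MSC:* 62K05, 41A15, 42C10

## 1. Introduction

This paper studies the stability of least squares on an arbitrary finite subset of the Schauder basis. The question comes from the sequential algorithm of Cohen and Gadat [1] (see also [2]). To obtain sparse models, their algorithm may delete a function while keeping its descendants [1, Remark 5]. The model is then no longer the space of all linear splines on a partition. How much can this amplify the bias of the estimator, and can the damage be repaired without losing sparsity?

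For full spline spaces the situation is well understood. Ciesielski [3] proved that the $L^2$ projection onto linear splines has uniform norm at most 3 on every partition, and Shadrin [4] obtained a partition-free bound in every degree. Oswald [5] showed that no such bound holds for planar triangulations. The role of this norm in misspecified regression is discussed in [6].

For subsets of the Schauder basis, the closest work is that of Zink [7]. He showed that the orthonormalization of a complete subsystem of a Schauder system need not be a basis of every $L^q$, and he characterized the subsystems for which it is. The existence of unstable subsystems is thus known. We know of no earlier determination of the size of the instability, of its frequency, or of the cost of removing it.

We address these three points. The worst-case norm is exponential in the number of missing ancestors, in the number of components and in the dimension, and we find its exact order in terms of the resolution. Almost every subsystem is unstable. Stability can nevertheless be restored at a cost proportional to the number of components, whatever their depth.

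Our upper bounds use three known tools. The first is the representation of a least-squares solution as an average of interpolants [8], applied to spline fitting in [9]. The second is Forsgren's extension of this method to diagonally dominant weights [10]. The third is a bound of Freitas, Friedland and Porta for integer linear systems [11].

Section 2 fixes the notation. Section 3 treats the regular design, and Section 4 treats the repair of a model and the designs produced in [1]. All proofs are in the appendix.

## 2. Model

### 2.1. Basis expansion

We index the triangle functions by their supports. For a dyadic interval $Q\subset[0,1]$, the continuous function $\Lambda_Q$ equals 1 at the midpoint of $Q$, vanishes outside the interior of $Q$, and is affine on both halves. The halves are the *sons* of $Q$. Let $\mathcal D_J$ be the set of dyadic intervals of length greater than $2^{-J}$.

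A *family* is a finite set $I$ of dyadic intervals. We put
$$V_I=\operatorname{span}\{\Lambda_Q:Q\in I\},\qquad I_Q=\{Q'\in I:Q'\subset Q\}.$$
The function $\Lambda_{Q'}$ is affine on $Q$ unless $Q'\subset Q$. Hence, on $Q$, every element of $V_I$ is an affine function plus an element of $V_{I_Q}$.

A family $T$ is a *tree* if it contains all ancestors of its members. Its *nodes* are 0, 1 and the midpoints of its members. They cut $[0,1]$ into *cells*. The space $V_T$ consists of the continuous functions that are affine on each cell and vanish at 0 and 1. Trees inside a dyadic interval are defined by rescaling. If $I\subset T$, the formula for Schauder coefficients gives
$$V_I=\Big\{u\in V_T:\ u(a)-2u\big(\tfrac{a+b}2\big)+u(b)=0\ \text{ for all }[a,b]\in T\setminus I\Big\}.\tag{1}$$

A *hole* of $I$ is a dyadic interval that is not in $I$ but contains a member of $I$. A *top* is a member of $I$ that has no father in $I$. We write $k(I)$ for the number of holes and $c(I)$ for the number of tops. Thus $c(I)\le|I|$ is the number of connected components of $I$ in the dyadic tree.

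### 2.2. The bias term

A continuous signal $\eta$ is observed with centered noise on a design $\mathbf x$ with nonsingular information matrix. The mean of the least-squares estimator in $V_I$ is a linear projection $P_{\mathbf x,I}\eta$. For the regular design $(i/n)_{i\le n}$, it converges as $n\to\infty$ to the $L^2$ projection $P_I\eta$ onto $V_I$.

Write $\|P\|_q$ for the operator norm on $L^q$, taken on continuous functions with $q=\infty$ in the case of $P_{\mathbf x,I}$. Both projections satisfy Lebesgue's inequality
$$\|\eta-P\eta\|_\infty\le(1+\|P\|_\infty)\min_{u\in V_I}\|\eta-u\|_\infty .$$
By duality and interpolation, $\|P_I\|_q\le\|P_I\|_\infty^{|1-2/q|}$.

## 3. Theoretical study of the regular design

### 3.1. Holes and components

**Theorem 1.** *(a) Every family satisfies*
$$\|P_I\|_\infty\le\min\big\{3^{k(I)+1},\ 4000^{c(I)}\big\}.$$

*(b) For $r\ge1$, the supremum of $\|P_I\|_\infty$ over the families with $2r$ holes and $2r+1$ components is at least $5^r$. One of these families has $|I|\le54r$ and $\|P_I\|_\infty\ge2^r$.*

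For $k(I)=0$ we recover Ciesielski's constant. Neither bound in (a) depends on the depth of $I$, and the second allows arbitrarily many holes. The logarithm of the worst norm is of exact order $N$ under each of the constraints $k(I)\le N$, $c(I)\le N$ and $|I|\le N$.

### 3.2. Fixed resolution

The instability does not require a signal tailored to the model.

**Theorem 2.** *Let $\eta\in L^2[0,1]$ be nonzero. There is $\gamma(\eta)>0$ such that, for all large $J$ and all $2\le q\le\infty$,*
$$\gamma(\eta)\,2^{J(1/2-1/q)}\le\max_{I\subset\mathcal D_J}\|P_I\eta\|_q\le2\|\eta\|_2\,2^{J(1/2-1/q)}.$$
*Consequently $\max_{I\subset\mathcal D_J}\|P_I\|_q\asymp2^{J|1/2-1/q|}$ for $J\geq 1$ and $1\le q\le\infty$, with absolute constants.*

### 3.3. Random models

Nor does it require a carefully chosen model.

**Theorem 3.** *Keep each dyadic interval independently with probability $\theta\in(0,1)$, and let $I(J)$ be the set of kept intervals in $\mathcal D_J$. There is $\gamma=\gamma(\theta)>0$ such that almost surely, for all large $J$,*
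$$\|P_{I(J)}\|_\infty\ge2^{\gamma J}\qquad\text{and}\qquad\|P_{I(J)}\|_q\ge\gamma J^{|1/2-1/q|}\quad(1\le q\le\infty).$$

**Corollary 1.** *Orthonormalize a subsystem of $(\Lambda_Q)$ in order of decreasing length, and let $1\le q<\infty$. If only finitely many functions were deleted, the result is a basis of $L^q$. For the random subsystem of Theorem 3, the result is almost surely complete in every $L^q$ and a basis only for $q=2$.*

## 4. Model selection and sequential design

### 4.1. Repairing a model

Filling every hole gives a tree, but may take a number of functions of order $c(I)$ times the depth. The factor depending on the depth is unnecessary.

**Theorem 4.** *For every family $I$ and every integer $s\ge3$, there is an explicit family $I'\supset I$ with*
$$|I'\setminus I|\le(2s-1)\,c(I),\qquad\|P_{I'}\|_\infty\le\kappa_s:=3\,\frac{2^s+2}{2^s-6}.$$
*For any prescribed bound on the norm, a number of additions proportional to $c(I)$ is necessary for some families with arbitrarily many components.*

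For instance, five additions per component give a norm at most 15, and seven give at most $5.4$. Only holes covered by members of $I$ in a proportion greater than $2^{-s}$ are filled.

### 4.2. Designs on dyadic nodes

**Theorem 5.** *Let $T\supset I$ be a tree and $k=|T\setminus I|$. Every nonsingular design $\mathbf x$ on the nodes of $T$, with arbitrary replications, satisfies*
$$\|P_{\mathbf x,I}\|_\infty\le2^{k+1}-1.$$
*For every $k$, equality occurs with $T\setminus I$ equal to the set of holes of $I$.*

**Remark 1.** In the algorithm of [1], the union of the models visited is a tree. By [1, Theorem 1], each D-optimal step can be taken at one of its nodes. If the initial design also lies on these nodes, Theorem 5 applies at every nonsingular iteration, with $k$ the number of functions deleted and not restored.

**Remark 2.** Since $\sqrt5>2$, the regular design can be exponentially worse on the families of Theorem 1(b) than every nonsingular design on the nodes of the tree they generate.

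## 5. Conclusion

Disconnecting the tree has an exponential cost in the worst case, and replication does not remove it. A sparse model can still be made stable by enlarging it by a bounded factor.

Some constants remain undetermined. For the regular design, the growth rate per hole lies between $\sqrt5$ and 3, and we have not closed this gap. The constant 4000 is crude, and we do not know the best exponent in Theorem 3.

## 6. Appendix

We first state two published results. Part (i) is from [8] and goes back to Jacobi. Part (ii) is a special case of [11, Theorem 1.1].

**Proposition 1.** *(i) Let the linear forms $\lambda_1,\dots,\lambda_N$ span the dual of a finite-dimensional space, and let $w_j>0$. The minimizer of $\sum_j w_j(\lambda_j(u)-y_j)^2$ is a convex combination of the solutions of the systems $\lambda_j(u)=y_j$, $j\in S$, where $(\lambda_j)_{j\in S}$ runs over the bases of the dual.*

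*(ii) Let $B$ be an integer $k\times(k+1)$ matrix of rank $k$ whose rows have $\ell^1$ norm at most 4. If $Bt=0$ and $t_0=1$, then $|t_j|\le3^k$ for all $j$.*

We now prove three lemmas. In the first, $u\in V_T$ is identified with its values $u_1,\dots,u_n$ at the interior nodes, from left to right.

**Lemma 1.** *Let $T\supset I$ be a tree and $k=|T\setminus I|$. Let $G$ be symmetric and tridiagonal, and suppose that*
$$d_i:=G_{ii}-\sum_{j\ne i}|G_{ij}|>0,\qquad|b_i|\le\kappa d_i .$$
*Then the minimizer of ${}^tuGu-2\,{}^tbu$ over $V_I$ satisfies $\|u\|_\infty\le\kappa3^k$.*

*Proof.* The minimizer is linear in $b$. By scaling and convexity, we may assume $\kappa=1$ and $b_i=d_iy_i$ with $y_i=\pm1$. Up to a constant, the functional is
$$\sum_id_i(u_i-y_i)^2+\sum_i|G_{i,i+1}|\,(u_i\pm u_{i+1})^2 .$$
By Proposition 1(i), it suffices to bound the unique solution in $V_I$ of $n-k$ independent equations, each of the form $u_i=y_i$ or $u_i\pm u_{i+1}=0$.

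Suppose that $e$ equations are of the second form. They split the indices into $n-e$ groups, on each of which $u$ is constant up to prescribed signs. By independence, each group carries at most one of the other $n-k-e$ equations. Exactly $k$ groups therefore carry none. The solutions in $\mathbb R^n$ are
$$u=z_0+t_1z_1+\dots+t_kz_k,$$
where the $z_j$ have disjoint supports and entries in $\{0,\pm1\}$.

Substitution in the $k$ constraints (1) gives an integer system $Bt=0$ with $t_0=1$. Its rows have $\ell^1$ norm at most 4, and its rank is $k$ because the solution is unique. Proposition 1(ii) concludes. □

**Lemma 2.** *Suppose that the members of $I_C$ cover at most a fraction $\varepsilon$ of the dyadic interval $C$. Let $R=\mathrm{Id}-P_{I_C}$ on $L^2(C)$. Let $\varphi$ be affine on $C$ with end values 0 and 1, in either order. Then*
$$\|R\varphi\|_1\le(\tfrac12+\varepsilon)|C|,\qquad\langle R\varphi,\varphi\rangle-|\langle R\varphi,1-\varphi\rangle|\ge(\tfrac16-\varepsilon)|C|.$$

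*Proof.* Let $U$ be the covered set. The function $P_{I_C}\varphi=P_{I_C}(\varphi1_U)$ is supported in $U$, so
$$\|P_{I_C}\varphi\|_1\le|U|^{1/2}\|\varphi1_U\|_2\le\varepsilon|C|.$$
This gives the first inequality. The left side of the second is the smaller of $\langle R\varphi,1\rangle$ and $\langle R\varphi,2\varphi-1\rangle$. Now use $\langle\varphi,1\rangle=|C|/2$, $\langle\varphi,2\varphi-1\rangle=|C|/6$ and $|2\varphi-1|\le1$. □

**Lemma 3.** *If neither $Q$ nor its sons belong to $I$, and $Q_1,\dots,Q_4$ are the quarters of $Q$, then $\|P_I\|_q\ge\min_j\|P_{I_{Q_j}}\|_q$.*

*Proof.* Let $\lambda$ be smaller than the minimum. Choose nonzero $f_j$ supported in $Q_j$ such that $u_j=P_{I_{Q_j}}f_j$ satisfies $\|u_j\|_q\ge\lambda\|f_j\|_q$. Choose $t\ne0$ in $\mathbb R^4$ such that $\sum t_j(f_j-u_j)$ is orthogonal to the affine functions on $Q$. This sum is then orthogonal to $V_I$, so $P_I\sum t_jf_j=\sum t_ju_j$. The supports are essentially disjoint, hence $\|P_I\|_q\ge\lambda$. □

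### Proof of Theorem 1(a) and of the upper bounds in Theorem 4

Throughout, $\|f\|_\infty\le1$.

*Holes.* Let $T$ consist of $I$ and its holes. Let $\varphi_i\in V_T$ equal 1 at node $i$ and 0 at the other nodes, and let $h_i$ be the length of its support. Put $G_{ij}=\langle\varphi_i,\varphi_j\rangle$ and $b_i=\langle f,\varphi_i\rangle$. Then $d_i\ge h_i/6$ and $|b_i|\le h_i/2$. Lemma 1 gives $\|P_If\|_\infty\le3^{k(I)+1}$.

*Heavy holes.* Call a hole $Q$ *heavy* if $I_Q$ covers more than a fraction $2^{-s}$ of it. The holes and the tops directly below them form a binary forest whose leaves are tops. At most $c(I)$ holes have two sons in this forest; call them forks.

Descend from a heavy hole until a fork or a top is met. The covered fraction doubles at each step, so there are at most $s-1$ steps. Each fork thus accounts for at most $s$ heavy holes, and each top for at most $s-1$. In total there are at most $(2s-1)c(I)$ heavy holes.

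*Decomposition.* For $A\in I$, let $T_A$ be the largest tree inside $A$ made of members of $I$ and heavy holes. Each cell $C$ of $T_A$ satisfies the hypothesis of Lemma 2 with $\varepsilon=2^{-s}$. The *successors* of $A$ are the maximal members of $I$ inside these cells.

Let $\mathcal A$ consist of the maximal members of $I$, their successors, the successors of those, and so on. All of them are tops. The trees $T_A$, $A\in\mathcal A$, are disjoint, and
$$I'=\bigcup_{A\in\mathcal A}T_A$$
consists of $I$ and some heavy holes. In a cell $C$ of $T_A$, the families $I'_C$ and $I_C$ cover the same set.

Let $F$ be $I$ or $I'$, and fix $A\in\mathcal A$. Let $u$ be an affine function on $A$ plus an element of $V_{F_A}$, with $f-u\perp V_{F_A}$. Let $w$ be the piecewise affine interpolant of $u$ at the nodes of $T_A$. Put $R=\mathrm{Id}-\sum_CP_{F_C}$, the sum running over the cells of $T_A$. Since $u-w\in\bigoplus_CV_{F_C}$,
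$$f-u=R(f-w)\quad\text{on }A.\tag2$$
With $\varphi_i$ the nodal functions of $T_A$, including those at the ends of $A$, put $G_{ij}=\langle R\varphi_i,\varphi_j\rangle$ and $b_i=\langle f,R\varphi_i\rangle$. The operator $R$ acts cell by cell, so $G$ is tridiagonal. At every interior node, Lemma 2 gives
$$d_i>0,\qquad|b_i|\le\frac{1/2+\varepsilon}{1/6-\varepsilon}\,d_i=\kappa_sd_i.\tag3$$

*Components.* Take $s=3$, $F=I$ and $u=P_{I_A}f$. Then $w$ minimizes $\|R(f-w)\|_2$ over $V_{I\cap T_A}$. By (3) and Lemma 1, $\|w\|_\infty\le15\cdot3^{k_A}$, where $k_A=|T_A\setminus I|$. By (2), the numbers $\rho(A)=\|\mathrm{Id}-P_{I_A}\|_\infty\ge1$ satisfy
$$\rho(A)\le16\cdot3^{k_A}\max\{1,\ \rho(A'):A'\text{ a successor of }A\}.$$
Since $|\mathcal A|\le c(I)$ and $\sum k_A\le5c(I)$, a nonempty family has
$$\|P_I\|_\infty\le1+(16\cdot3^5)^{c(I)}\le4000^{c(I)}.$$

*Repair.* Take $F=I'$ and $u=P_{I'}f$. The interior nodal functions of $T_A$ now belong to $V_{I'}$. Hence (2) gives $\sum_jG_{ij}w_j=b_i$ at each interior node. If the largest $|w_j|$ occurs at an interior node $i$, then $d_i|w_i|\le|b_i|$, so $|w_i|\le\kappa_s$. Thus the bound $|u|\le\kappa_s$ passes from the ends of $A$ to all nodes of $T_A$.

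If $A$ is maximal in $I$, then $u$ vanishes at its ends. At the ends of a successor of $A$ we have $u=w$, so these values are convex combinations of values at nodes of $T_A$. By induction, $|u|\le\kappa_s$ at the nodes of every $T_A$. These include all breakpoints of $u$. □

### Proof of Theorem 1(b) and of the lower bound in Theorem 4

As in [5], we use rapidly shrinking scales. Fix $L\ge9$. For $0\le i\le r+1$, put $\ell_i=2^{-1-Li}$ and $x_i=\ell_0+\dots+\ell_i$. With $x_{-1}=0$, the intervals $Q_i=[x_{i-1},x_i]$ are dyadic. They are cells of the tree $T_0$ of strict ancestors of $Q_{r+1}$, which has $1+L(r+1)$ members.

We obtain $I$ by adding to $T_0$ the following pattern in each of $Q_1,\dots,Q_r$. Rescale $Q_i$ to $[0,1]$. For $H=[\frac14,\frac12]$ and $H=[\frac12,1]$, take all dyadic subintervals of $H$ of length at least $2^{1-L}$ that share an end with $H$. Each pattern has $4L-8$ members, two holes and two tops. So $k(I)=2r$, $c(I)=2r+1$ and $|I|\le6Lr$.

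A function of $V_I$ with end values $a,b$ on the rescaled $Q_i$ is affine on $[0,\frac14]$, from $a$ to $(3a+b)/4$. The integral of its square there is
$$M(a,b)=\frac{37a^2+10ab+b^2}{192}.$$
The least possible integral over $[\frac14,1]$ is a nonnegative quadratic form in $(a,b)$. Setting the function to zero at all midpoints of the pattern bounds this form by $\frac43 2^{-L}\max(a^2,b^2)$. Also,
$$\mu_i:=\min\Big\{\int_{x_i}^1v^2:\ v\in V_I,\ v(x_i)=1\Big\}\le\frac{\ell_{i+1}}3\qquad(0\le i\le r),$$
as one sees by taking $v$ affine on $Q_{i+1}$ and zero beyond it.

Let $u=P_I1_{[0,1/2]}$. The value $u(x_0)$ minimizes $\frac12-\frac a2+\frac{a^2}6+\mu_0a^2$, so $u(x_0)=3/(2+12\mu_0)\ge1$.

Two elements of $V_I$ that agree at a node of $T_0$ can be glued there. Hence, given $a=u(x_{i-1})$, the value $b=u(x_i)$ minimizes $M(a,b)+N(a,b)$, where $N$ is the form on $[\frac14,1]$ plus $\mu_ib^2/\ell_i$. The form $N$ is nonnegative with diagonal entries at most $\frac53 2^{-L}$. All entries of its matrix therefore satisfy $192|N_{jl}|\le\delta:=320\cdot2^{-L}$, and
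$$|b|=\frac{|5+192N_{12}|}{1+192N_{22}}\,|a|\ge\frac{5-\delta}{1+\delta}\,|a|.$$
Thus $\|P_I\|_\infty\ge\big(\frac{5-\delta}{1+\delta}\big)^r$. Let $L\to\infty$ for the first assertion, and take $L=9$ for the second.

For Theorem 4, choose a family $I^0$ whose norm exceeds the prescribed bound. Take $n$ nonoverlapping dyadic intervals and put a copy of $I^0$ in each of their quarters. The resulting family has $4n\,c(I^0)$ components. After fewer than $n$ additions, one of the $n$ intervals contains no new member, and Lemma 3 shows that the bound is still exceeded. □

### Proof of Theorem 2

An affine function on an interval is bounded by twice its quadratic mean. Hence every $u\in V_{\mathcal D_J}$ satisfies, for $q\ge2$,
$$\|u\|_\infty\le2\cdot2^{J/q}\|u\|_q,\qquad\|u\|_q\le2\cdot2^{J(1/2-1/q)}\|u\|_2.$$
This proves the upper bound and reduces the lower bound to $q=\infty$.

Put $x_i=1-2^{-i}$ and $Q_i=[x_{i-1},x_i]$. Let $C_i$ be the second eighth of $Q_i$, and $y_i$ the right end of $C_i$. For $r\le J-3$, let $T$ be $\mathcal D_J$ without the intervals contained in one of $C_1,\dots,C_r$. Let $I$ be $T$ without $Q_1,\dots,Q_r$ and their left halves. By (1), every $u\in V_I$ satisfies
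$$u(x_i)=4u(y_i)-3u(x_{i-1}),\qquad1\le i\le r.\tag4$$

Let $h_i$ vanish outside $C_i$ and equal $(6t-2)/|C_i|$ on $C_i$, where $t\in[0,1]$ is the affine coordinate. Then $\langle u,h_i\rangle=u(y_i)$ whenever $u$ is affine on $C_i$. Put $g_r=4\sum_{i=1}^r(-3)^{-i}h_i$. Since $u(x_0)=0$, equation (4) gives
$$u(x_r)=(-3)^r\langle u,g_r\rangle\qquad(u\in V_I).\tag5$$
On $C_i$ we have $|g_r|\le128(2/3)^i$. So $g_r$ converges uniformly to a bounded function $g$, and $\int g=4\sum_{i\ge1}(-3)^{-i}=-1$.

We next approximate $g_r$ by some $v\in V_I$. Let $v=g_r$ on $C_1,\dots,C_r$. Define $v$ successively at the midpoint and right end of each $Q_i$, $i\le r$, by the constraints (1), and let $v=0$ at the other nodes of $T$. By (4), the values attached to $Q_i$ are at most $256\cdot3^i$ in modulus. Outside the intervals $C_j$, they affect at most six cells, each of length $2^{-J}$. Hence
$$\|g_r-P_Ig_r\|_2\le\|g_r-v\|_2\le C_03^r2^{-J/2}$$
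for an absolute constant $C_0$. Applying (5) to $P_I\eta$ gives
$$|P_I\eta(x_r)|=3^r|\langle\eta,P_Ig_r\rangle|\ge3^r\Big(|\langle\eta,g_r\rangle|-C_03^r2^{-J/2}\|\eta\|_2\Big).$$

Suppose first that $\alpha=|\langle\eta,g\rangle|>0$. Take the largest $r$ with $C_03^r2^{-J/2}\|\eta\|_2\le\alpha/4$. Then $r\sim J/\log_29$. For large $J$ we have $r\le J-3$ and $|\langle\eta,g_r\rangle|\ge\alpha/2$, so
$$\|P_I\eta\|_\infty\ge\frac{\alpha3^r}4\ge\frac{\alpha^2}{48C_0\|\eta\|_2}\,2^{J/2}.$$

In general, let $g^Q$ be the copy of $g$ on a dyadic interval $Q$. As $Q$ shrinks to a Lebesgue point $x$ with $\eta(x)\ne0$, the ratio $\langle\eta,g^Q\rangle/|Q|$ tends to $-\eta(x)$. Fix $Q$ for which it is nonzero, and carry out the construction inside $Q$.

The statement on operator norms follows by taking $\eta=1$ for $q\ge2$, and by duality for $q<2$. Small $J$ are covered by $\|P_I\|_q\ge1$ for nonempty $I$. Note that a single family serves for all $q$. □

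### Proof of Theorem 3

Write $I=I(J)$. We show that a chain obeying (4), of length proportional to $J$, appears somewhere in $I$.

Say that $Q$ has *height* $n$ if $|Q|=2^{n-J}$. Call $2^J\int u^2$ the *energy* of $u$. Let $e_Q(a,b)$ be the least energy on $Q$ of the affine function with end values $a,b$ plus an element of $V_{I_Q}$. This is a nonnegative quadratic form. Its law depends only on the height and is invariant under exchanging $a$ and $b$. At height 0 it is $(a^2+ab+b^2)/3$. If $Q',Q''$ are the left and right sons of $Q$, then
$$e_Q(a,b)=e_{Q'}(a,m)+e_{Q''}(m,b),\tag6$$
where $m=(a+b)/2$ if $Q\notin I$, and $m$ is the minimizing value if $Q\in I$. Let $X_n$ have the law of $e_Q(1,1)$ at height $n$. All constants below depend only on $\theta$.

*Step 1: $\mathbb EX_n$ grows exponentially.* Put $\tau_Q=\min_be_Q(1,b)$ and $\tau^*_Q=\min_ae_Q(a,1)$. The relation $2m-b=1$ forces $\max(|m|,|b|)\ge1/3$. So (6) gives
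$$\tau_Q\ge\tau_{Q'}+\tfrac19\,1_{\{Q\notin I\}}\min(\tau_{Q''},\tau^*_{Q''}).$$

Suppose that $\mathbb P(\tau\ge t)\ge3/4$ at height $n$, and hence at all greater heights. Going up a leftmost branch from height $n$, each step adds at least $t/9$, independently, with probability at least $(1-\theta)/2$. Choose $L_0$ such that $L_0$ trials give at least 18 successes with probability at least $3/4$. Then $\mathbb P(\tau\ge2t)\ge3/4$ at height $n+L_0$. Since $\tau=1/4$ at height 0, we get $\mathbb EX_n\ge\frac3{16}2^{\lfloor n/L_0\rfloor}$.

*Step 2: good intervals.* Choose an integer $\nu\ge2$ with $\rho:=3^{1/\nu}<2^{1/L_0}$. Put $\beta_n=(\mathbb EX_n^\nu)^{1/\nu}$, so that $\beta_0=1$. By (6), $X_{n+1}$ is dominated by the sum of two independent copies of $X_n$. The binomial formula and the log-convexity of moments give
$$\beta_{n+1}\le2\beta_n,\qquad\beta_{n+1}^\nu\le2\beta_n^\nu+2^\nu\beta_n^{\nu-1}\,\mathbb EX_n.\tag7$$

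We select record times, in the manner of Pliss's lemma. Put $\delta=4^{-\nu-2}$ and $K=3072/\delta^2$. For $i\ge0$, let $n_i+1$ be the first index at which $\beta_n\rho^{-n}$ exceeds $K^i$. Step 1 gives $n_i=O(i+1)$. By (7), $K^i/2\le\beta_{n_i}\rho^{-n_i}\le K^i$. Writing $B_i=\beta_{n_i}$, we obtain
$$B_{i+1}\ge KB_i/2,\qquad\beta_j\le2B_i\quad(j\le n_i).$$
In particular the $n_i$ increase strictly. Also $\beta_{n_i+1}\ge\rho B_i$, so (7) yields $\mathbb EX_{n_i}\ge2^{-\nu}B_i$.

Let $\sigma_n=\mathbb E\,e_Q(-1,1)$ at height $n$. By (6) and the parallelogram law,
$$\sigma_{n+1}\le\mathbb E\,[e_Q(1,0)+e_Q(0,1)]=\tfrac12(\mathbb EX_n+\sigma_n).$$
Since $\sigma_0=1/3$, induction bounds the middle expression by $2B_i$ for $n\le n_i$.

Call an interval $Q$ of height $n_i$ *good* if
$$e_Q(1,1)\ge\delta B_i,\qquad e_Q(1,0)+e_Q(0,1)\le B_i/\delta .$$
The first condition has probability at least $4\delta$ by the Paley–Zygmund inequality. The second fails with probability at most $2\delta$ by Markov's inequality. So $Q$ is good with probability at least $\delta$.

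*Step 3: blocks.* Fix $N=2^L$ with $N^2-1\ge48/\delta^2$. Call an interval $C$ of height $n_i+L$ a *block* if its $N$ subintervals of height $n_i$ are good and no longer subinterval, including $C$, is in $I$. We claim that a block satisfies
$$e_C(a,b)\ge\tfrac\delta4B_ib^2.\tag8$$
Put $\Delta=(b-a)/N$ and $v_j=a+j\Delta$. By (6), $e_C(a,b)$ is the sum of the forms of the good intervals evaluated at $(v_j-\Delta,v_j)$, $1\le j\le N$. Each term is at least $\frac\delta2B_iv_j^2-B_i\Delta^2/\delta$. Moreover
$$\sum_jv_j^2\ge\frac{\Delta^2N(N^2-1)}{12}\ge\frac{4N\Delta^2}{\delta^2}.$$
Hence $e_C(a,b)\ge\frac\delta4B_i\sum v_j^2$, which proves (8).

*Step 4: a chain.* Let $Q$ have height $n_r+L+4$. Starting from its left end, lay down consecutive intervals $Q_r,\dots,Q_1,Q_0$. Give $Q_i$ height $n_i+L+3$ for $i\ge1$, and give $Q_0$ height $n_0$. The heights decrease strictly, so these are dyadic subintervals of $Q$. Let $x_i$ be the left end of $Q_i$. Consider the event that:

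- $Q_0$ is good, and all its strict ancestors up to $Q$ are in $I$;
- for $i\ge1$, neither $Q_i$ nor its left half is in $I$, and the second eighth of $Q_i$ is a block;
- for $i\ge1$, the four subintervals of $Q_i$ of height $n_{i-1}$ that touch its ends or its midpoint are good, and their strict ancestors inside $Q_i$, other than $Q_i$ and its left half, are in $I$.

The individual requirements concern disjoint sets of intervals. There are $O(r)$ of them, because $\sum_i(n_i-n_{i-1})\le n_r$. The event thus has probability at least $e^{-O(r)}$.

On this event, $Q_r,\dots,Q_0$ are cells of a tree in $Q$ contained in $I$, so functions can be glued at the $x_i$. Consider the functions on $Q$ that are affine plus an element of $V_{I_Q}$ and vanish at the right end of $Q$. Let $\mu_i$ be their least energy to the right of $x_i$, given the value 1 at $x_i$. Then $\mu_0\le B_0/\delta$.

For $i\ge1$, take the values $1,0,-1,-3$ at the left end, first quarter point, midpoint and right end of $Q_i$. The third condition lets us make the function vanish on $Q_i$ outside its four good intervals. Hence $\mu_i\le12B_{i-1}/\delta+9\mu_{i-1}$. By induction, $\mu_i\le24B_{i-1}/\delta$.

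Let $\varphi$ be affine on $Q$ with end values $1,0$, and let $u=\varphi-P_{I_Q}\varphi$. By minimality, its energy to the right of $x_i$ is $\mu_iu(x_i)^2$. At the first quarter point $y_i$ of $Q_i$, inequality (8) gives
$$u(y_i)^2\le\frac{96B_{i-1}}{\delta^2B_i}\,u(x_i)^2\le\frac{u(x_i)^2}{16}.$$
As in (4), $u(x_{i-1})=4u(y_i)-3u(x_i)$. Thus $|u(x_{i-1})|\ge2|u(x_i)|$, and $\|P_{I_Q}\|_\infty\ge2^r-1$.

*Step 5: conclusion.* Consider an interval of height $n_r+L+6$. With probability at least $e^{-O(r)}$, it and its sons are absent from $I$ while its four quarters realize the event of Step 4. There are $2^{J-O(r)}$ such intervals, and they behave independently. Take $r$ to be the integer part of a small multiple of $J$. For large $J$, the probability that none succeeds is then at most $\exp(-2^{J/2})$. Lemma 3 and the Borel–Cantelli lemma give the first assertion.

For the second, use intervals of height $j+2$, and prescribe in each quarter the family in $\mathcal D_j$ supplied by Theorem 2. The whole pattern has probability at least $\min(\theta,1-\theta)^{2^{j+2}}$. Choose $2^j$ comparable to a small multiple of $J$ and conclude in the same way. □

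### Proof of Corollary 1

In both cases almost every point lies in infinitely many kept intervals (almost surely, in the random case). An integrable function orthogonal to all kept $\Lambda_Q$ vanishes at each such point that is a Lebesgue point. By duality, the system is complete in $L^q$.

It is therefore a basis exactly when its partial-sum operators, which are projections $P_I$, are uniformly bounded on $L^q$. If $k$ functions were deleted, these families have at most $k$ holes and Theorem 1(a) applies. In the random case, Theorem 3 shows that the operators are unbounded for every $q\ne2$. □

### Proof of Theorem 5

Let $p=|I|$, and let $S_0$ be the set of midpoints of the members of $I$. Going down $T$, the value of $u\in V_I$ at a new node is free if the node is in $S_0$. Otherwise it is the mean of two earlier values. So the values on $S_0$ are coordinates on $V_I$. In these coordinates, evaluation at any node $x$ is a vector $v(x)$ of the simplex $\operatorname{conv}(0,e_1,\dots,e_p)$.

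For a list $S$ of $p$ nodes, put $\Delta(S)=\det(v(x))_{x\in S}$. By Proposition 1(i), it suffices to bound the norm of interpolation on $S$ when $\Delta(S)\ne0$.

Let $N_S$ be the square integer matrix, acting on values at interior nodes, whose rows are the $k$ constraints (1) followed by the evaluations on $S$. After ordering rows and columns by level, $N_{S_0}$ is triangular with determinant $\pm2^k$. The matrix $N_SN_{S_0}^{-1}$ is block triangular, with diagonal blocks $\mathrm{Id}$ and $(v(x))_{x\in S}$. Hence $2^k\Delta(S)$ is an integer, and $|\Delta(S)|\ge2^{-k}$.

The norm of interpolation is attained at a node. For a node $x\notin S$, let $S_{y\to x}$ be $S$ with $y$ replaced by $x$. For suitable signs,
$$|\Delta(S)|+\sum_{y\in S}|\Delta(S_{y\to x})|$$
is the determinant with rows $(\pm1,v(y))$, $y\in S\cup\{x\}$. This determinant is affine in each $v(y)$, so we may bound it by taking every $v(y)$ to be a vertex of the simplex. It then vanishes unless every $e_j$ occurs. In that case the remaining vertex is 0 or a repetition, and the determinant has modulus at most 2.

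By Cramer's rule, the Lebesgue function at $x$ is
$$\sum_{y\in S}\frac{|\Delta(S_{y\to x})|}{|\Delta(S)|}\le\frac2{|\Delta(S)|}-1\le2^{k+1}-1.$$

For equality, let $y=\frac14+2^{-k-2}$ and $I=\{[0,1],[0,\frac12],[\frac14,y]\}$, which has $k$ holes. Observe at the ends and the midpoint of $[\frac14,y]$. This design is nonsingular, and every $u\in V_I$ satisfies $u(\frac12)=2^ku(y)-(2^k-1)u(\frac14)$. □

## References

[1] Cohen S. and Gadat S. (2009). Adaptive sequential design for regression on Schauder Basis. Preprint hal-00358727.

[2] Cohen S., Déjean S. and Gadat S. (2012). Adaptive sequential design for regression on multi-resolution bases. *Statistics and Computing*, 22, 753–772.

[3] Ciesielski Z. (1963). Properties of the orthonormal Franklin system. *Studia Mathematica*, 23, 141–157.

[4] Shadrin A. Yu. (2001). The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. *Acta Mathematica*, 187, 59–137.

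[5] Oswald P. (2006). A counterexample concerning the $L_2$-projector onto linear spline spaces. arXiv:math/0611573.

[6] Maran D. and Szepesvári C. Beyond least squares: uniform approximation and the hidden cost of misspecification. arXiv:2612.22499.

[7] Zink R. E. (2002). On the Gram–Schmidt orthonormalizations of subsystems of Schauder systems. *Colloquium Mathematicum*, 92(1).

[8] Ben-Tal A. and Teboulle M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139, 165–170.

[9] Giannelli C., Imperatore S., Kreusser L. M., Loayza-Romero E., Mohammadi F. and Villamizar N. (2024). A general formulation of reweighted least squares fitting. *Mathematics and Computers in Simulation*, 225, 52–65.

[10] Forsgren A. (1996). On linear least-squares problems with diagonally dominant weight matrices. *SIAM Journal on Matrix Analysis and Applications*, 17, 763–788.

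[11] Freitas P. J., Friedland S. and Porta G. (2012). Upper bounds on the magnitude of solutions of certain linear systems with integer coefficients. *Electronic Journal of Linear Algebra*, 24; arXiv:1108.4078.
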